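# Size and Gap of Linear Relaxations for Feature Selection in Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Feature Selection Minimum Spanning Tree problem of Labbé, Landete and Leal asks for the $p$ features, out of $m$, that give the shortest single linkage tree on $n$ individuals. For fixed $p$, we determine how large a linear relaxation with data-independent constraints must be to guarantee a given gap. For Manhattan distances and $0\le\alpha<1-1/p$, gap $O(n^\alpha)$ is attainable with $m^{\kappa}n^{O(1)}$ inequalities if and only if $\kappa\ge\lceil p/t\rceil$, where $t=\lfloor 1/(1-\alpha)\rfloor$. In particular, every gap exponent below $1/2$ requires the same power of $m$ as listing all the feature sets. Moreover, no relaxation whose size has an exponent below two in $m$ improves on the worst-case gap exponent obtained by treating each feature separately. The lower bounds use no complexity assumption and allow arbitrary additional variables. They hold for normalized data with many more features than individuals.

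**Keywords:** Combinatorial optimization, Feature selection, Single linkage, Minimum spanning tree, Extended formulations.

## 1 Introduction

Many databases record far more features than individuals, and only a few of these features are useful for clustering. This has motivated feature selection methods for hierarchical clustering, such as that of Witten and Tibshirani [2010]. For single linkage, the dendrogram can be read from a minimum spanning tree (Gower and Ross [1969]). In Labbé et al. [2023], the authors use this fact to define the Feature Selection Minimum Spanning Tree problem (FSMST), in which $p$ features and a spanning tree are chosen together.

They prove that FSMST is NP-hard by a reduction from a problem of Benati et al. [2018]. They also give combinatorial lower bounds, a compact model with several families of valid inequalities, and a model with one cut for each of the $\binom mp$ feature sets. Their simplest bound, $LB_1$, adds the $p$ smallest single-feature tree lengths. It is natural to ask how much a better compact model could gain over $LB_1$, and what can be achieved with sizes between that of the compact model and complete enumeration.

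Such questions are studied through the nonnegative rank, following Yannakakis [1991]. We use the notion of relaxation developed in Braun et al. [2015], Chan et al. [2016] and Braun et al. [2019]. In Gajarský et al. [2018], formulations of fixed-parameter size are ruled out for independent sets of bounded cardinality. In Choudhury et al. [2026], an almost optimal exponent is obtained for monotone circuits for the complement of the low-dimensional $k$-orthogonal vectors problem.

The closest general tools transfer Sherali–Adams lower bounds to all linear relaxations. The transfer of Chan et al. [2016], as sharpened in Lee et al. [2015], essentially preserves the exponent, but it concerns a fixed function and hence a fixed gap. The bounds of Kothari et al. [2022] and Pelleriti and Pokutta [2026a] reach much larger sizes, but do not give the leading constant of the exponent. Small additive shifts, which correspond to large gaps, are studied in Part [2026]. Our question requires the exact exponent and a polynomially large gap at the same time.

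To our knowledge, no lower bound on the size of relaxations of FSMST has been published. The contributions of this work, for fixed $p$ and constraints that do not depend on the data, are the following:

i. For each $t\le p$, a model with $O(m^{\lceil p/t\rceil}n^3)$ inequalities and gap at most $6n^{1-1/t}$ on metric instances is given.

ii. For $t<p$, the exponent $\lceil p/t\rceil$ is proved necessary for every gap $n^\alpha$ with $\alpha<1-1/(t+1)$, even on normalized Manhattan data. Thus the trade-off between the two exponents is a staircase, and every step is determined.

iii. The compact model of Labbé et al. [2023], strengthened with five of their families of inequalities, is shown to have the same worst-case gap exponent as $LB_1$ on metric instances.

iv. Without the triangle inequality, the exponent $p$ is proved necessary for every gap polynomial in $n$.

Section 2 fixes the notation and states the main theorem. The models are presented in Section 3. The hard instances are built in Section 4, and the lower bound is proved in Section 5. Section 6 derives items iii and iv, and Section 7 concludes.

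## 2 Notation, problem definition and general results

We write $[a]=\{1,\dots,a\}$. Let $K=[m]$ be the set of features, and let $(V,E)$ be the complete graph on the $n$ individuals. Edge $e$ has cost $c_e^k\ge0$ for feature $k$. For $S\subseteq K$ and a spanning tree $T$, let
$$c(S,T)=\sum_{k\in S}\sum_{e\in T}c_e^k,\qquad \tau(S)=\min_T c(S,T).$$
Problem FSMST is to find $v^*=\min\{\tau(S):|S|=p\}$.

An instance is *metric* if every $c^k$ satisfies the triangle inequality. It is a *normalized data instance* if $c^k_{uv}=|X_{uk}-X_{vk}|$ for a matrix $X$ in which every column has minimum 0 and maximum 1.

A *relaxation* for given $n,m,p$ consists of a polyhedron $Q$, a point $w_{S,T}\in Q$ for every feasible solution, and an affine function $f_c$ for every instance, such that $f_c(w_{S,T})=c(S,T)$. Only $f_c$ may depend on the costs. The *size* is the number of inequalities describing $Q$; variables and equations are not counted. The *gap* is at most $\rho$ on a class of instances if $\inf_Qf_c\ge v^*/\rho$ throughout the class.

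The following theorem is our main result.

**Theorem 1.** *Fix integers $1\le t\le p$.*

*i. For all $n$ and $m\ge p$, there is a relaxation of size $O(m^{\lceil p/t\rceil}n^3)$ with gap at most $6n^{1-1/t}$ on metric instances.*

*ii. Let $t<p$, $0\le\alpha<1-1/(t+1)$ and $0<\varepsilon<1$. There are pairs $(n,m)$, with $n$ arbitrarily large and $n\le m^\varepsilon$, for which every relaxation with gap at most $n^\alpha$ on normalized data instances has size greater than $m^{\lceil p/t\rceil-\varepsilon}$.*

The condition $n\le m^\varepsilon$ prevents a polynomial factor in $n$ from compensating for a smaller power of $m$.

**Corollary 1.** *Fix $p\ge2$ and $0\le\alpha<1-1/p$. Relaxations of size $m^\kappa n^{O(1)}$ and gap $O(n^\alpha)$ exist for all $n,m$ if and only if*
$$\kappa\ \ge\ \left\lceil \frac{p}{\lfloor 1/(1-\alpha)\rfloor}\right\rceil .$$
*This holds both for metric instances and for normalized data instances.*

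*Proof.* Let $t=\lfloor1/(1-\alpha)\rfloor$. Then $t<p$ and $1-1/t\le\alpha<1-1/(t+1)$, so part i gives sufficiency. For necessity, apply part ii with a slightly larger $\alpha$. It gives $Cm^{\kappa+C\varepsilon}>m^{\lceil p/t\rceil-\varepsilon}$ for arbitrarily large $m$, with $C$ independent of $\varepsilon$. Let $\varepsilon$ tend to zero. □

**Example 1.** For $p=6$, the trade-off is as follows.

| Gap exponent $\alpha$ | $[0,1/2)$ | $[1/2,2/3)$ | $[2/3,5/6)$ |
|---|---|---|---|
| Least exponent of $m$ | 6 | 3 | 2 |

At $\alpha=5/6$, size $O(mn^3)$ suffices. Allowing size $m^5n^{O(1)}$ gives no better gap exponent than allowing $m^3n^{O(1)}$.

## 3 Models with grouped features

The models of this section split the selected features into $t$ groups and let each group use its own tree. The following lemma bounds the resulting loss. It rests on the classical estimate for short paths through points of a cube (Few [1955]).

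**Lemma 1.** *In a metric instance, disjoint sets $A_1,\dots,A_t\subseteq K$ satisfy*
$$\tau(A_1\cup\dots\cup A_t)\le 6n^{1-1/t}\sum_{j=1}^t\tau(A_j).$$

*Proof.* Doubling a minimum tree for $A_j$ and taking shortcuts gives a Hamiltonian path of length at most $2\tau(A_j)$. Position along this path, rescaled, defines $\varphi_j:V\to[0,1]$ with
$$\sum_{k\in A_j}c^k_{uv}\le2\tau(A_j)\,|\varphi_j(u)-\varphi_j(v)|.$$
It suffices to find a path of $\ell_\infty$-length at most $3n^{1-1/t}$ through the points $(\varphi_1(u),\dots,\varphi_t(u))$.

Let $g=\lfloor n^{1/t}\rfloor\ge n^{1/t}/2$. Divide $[0,1]^t$ into $g^t$ equal boxes, ordered so that consecutive boxes are adjacent, and visit the points in this order. A step that advances $i\ge0$ boxes has length at most $(i+1)/g$. The total length is therefore at most $(n+g^t)/g\le3n^{1-1/t}$. □

*Proof of Theorem 1.i.* Write $p=p_1+\dots+p_t$ with $1\le p_j\le\lceil p/t\rceil$. Consider the acyclic network with nodes $(j,k)$, for $0\le j\le t$ and $0\le k\le m$, and arcs from $(j,k)$ to $(j,k+1)$. For each $j\in[t]$ and $A\subseteq K$ with $|A|=p_j$, add a *group arc* $a$ from $(j-1,\min A-1)$ to $(j,\max A)$, and put $A_a=A$. Paths from $(0,0)$ to $(t,m)$ correspond to sets of $p$ features split into consecutive groups.

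Let $\mathcal P$ be the spanning tree polytope. The model is
$$\begin{aligned}\min\quad&\sum_{a\text{ group arc}}\ \sum_{k\in A_a}\sum_{e\in E}c_e^kx_e^a\\ \text{s.t.}\quad&y\text{ is a unit flow from }(0,0)\text{ to }(t,m),\\ &x^a\in y_a\mathcal P\quad\text{for every group arc }a.\end{aligned}$$
Each constraint $x^a\in y_a\mathcal P$ takes $O(n^3)$ inequalities: multiply the right-hand sides of the formulation of Martin [1991] by $y_a$. A solution $(S,T)$ is represented by the path of $S$, with the incidence vector of $T$ on each of its group arcs.

For fixed $y$, the best $x^a$ contributes $y_a\tau(A_a)$. The optimal value is therefore $\sum_j\tau(A_j)$ for the groups $A_1,\dots,A_t$ of some path. By Lemma 1, it is at least $v^*/(6n^{1-1/t})$. □

**Remark 1.** For $t=p$, the value of the model is $LB_1$. For $t=1$, it is $v^*$, for arbitrary costs.

## 4 Hard instances

Fix $1\le t<p$ and put $r=\lceil p/t\rceil-1$, so that $r\ge1$ and $p>tr$. Fix also an integer $L>t(t+1)$. The instances depend on a growing integer $N$. Implicit constants may depend on all fixed parameters, but not on $N$.

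The features will be divided into $r$ classes. Any $p$ features include $t+1$ of the same class, and these will force the tree to visit a grid of dimension $t+1$. The class of a feature is shared among $L$ letters, so that a small relaxation cannot exploit this pigeonhole argument. On the other hand, two letters suffice to witness a conflict between two features, which keeps the number of individuals small.

### 4.1 Words and local distributions

A *slot* is an element of $\Lambda=[p]\times[L]$, and *row* $i$ is $\Lambda_i=\{i\}\times[L]$. A *letter* is a pair $(a,u)\in\Sigma=\mathbb F_2^r\times\mathbb F_2^\Lambda$. An *assignment* $\zeta\in\Sigma^\Lambda$ places a letter $(a_\sigma,u_\sigma)$ in each slot $\sigma$. Letters in slots $\sigma,\sigma'$ of different rows *agree* if
$$u_\sigma(\sigma')+u_{\sigma'}(\sigma)=\langle a_\sigma,a_{\sigma'}\rangle,\tag{1}$$
and they *disagree* otherwise.

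A *word* of row $i$ is an element of $\Sigma^{\Lambda_i}$. Its *sum* is $\sum_{\sigma\in\Lambda_i}a_\sigma$. It is *balanced* if
$$\sum_{\sigma\in\Lambda_i}\sum_{\sigma'\in\Lambda_{i'}}u_\sigma(\sigma')=0\quad\text{for all }i'\ne i.$$
It is *proper of class* $h\in[r]$ if it is balanced and its sum is the $h$-th unit vector.

Equation (1) is the usual device for multiplying shared secrets (Goldreich et al. [1987]). We combine it with the standard local distributions for the pigeonhole principle (see Dantchev et al. [2009]).

**Lemma 2.** *Two proper words of the same class in different rows contain letters that disagree.*

*Proof.* Otherwise, adding (1) over the $L^2$ pairs of slots gives $0=1$. □

Hence no assignment has all its words proper and all its letters in agreement. The next lemma shows that this is not visible on fewer than $(r+1)L$ slots. A *character* is a function $(-1)^{\phi}$ with $\phi$ linear over $\mathbb F_2$. Its *support* is the set of positions whose letters it depends on.

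**Lemma 3.** *There is a linear functional $\Psi$ on the real functions on $\Sigma^\Lambda$ with the following property. For every $U\subseteq\Lambda$ with $|U|<(r+1)L$, there is a probability distribution $\mu_U$ on $\Sigma^U$ such that:*

*i. $\Psi(f)=\mathbb E_{\mu_U}f$ whenever $f$ depends only on the slots of $U$;*

*ii. with probability one under $\mu_U$, no two letters disagree and every row contained in $U$ carries a proper word.*

*Proof.* Let $b=(b_1,\dots,b_p)$ be vectors of $\mathbb F_2^r$ with $\langle b_i,b_{i'}\rangle=0$ for $i\ne i'$. Let $Z_b$ be the set of assignments without disagreement in which the word of each row $i$ is balanced and has sum $b_i$.

This set is nonempty. First choose the $a_\sigma$ with the required sums. For $i<i'$, $\sigma\in\Lambda_i$ and $\sigma'\in\Lambda_{i'}$, put $u_\sigma(\sigma')=0$ and define $u_{\sigma'}(\sigma)$ by (1). The latter bits add up to $\langle b_i,b_{i'}\rangle=0$. Let $\nu_b$ be the uniform distribution on $Z_b$.

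Suppose that $\sigma\in\Lambda_i\setminus U$, and let $b'$ be $b$ with $b_i$ replaced by zero. Consider the map that adds $b_i$ to $a_\sigma$, and adds $\langle b_i,a_{\sigma'}\rangle$ to $u_\sigma(\sigma')$ for every $\sigma'\notin\Lambda_i$. It preserves (1). On $Z_b\cup Z_{b'}$ it also preserves balance, by orthogonality. It is thus an involution exchanging $Z_b$ and $Z_{b'}$, and it changes only slot $\sigma$. Consequently, the marginal of $\nu_b$ on $U$ depends only on those $b_i$ with $\Lambda_i\subseteq U$.

If $|U|<(r+1)L$, at most $r$ rows are contained in $U$. Give them distinct unit vectors $b_i$ uniformly at random, and put $b_i=0$ for the other rows. Let $\mu_U$ be the marginal on $U$ of the resulting mixture of the $\nu_b$. Property ii holds.

For $U'\subseteq U$, the marginal of $\mu_U$ on $U'$ is $\mu_{U'}$. This follows from the involution argument, because the restriction of a uniform injection is a uniform injection.

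For a character $\chi$ with support $U$, put $\Psi(\chi)=\mathbb E_{\mu_U}\chi$ if $|U|<(r+1)L$, and $\Psi(\chi)=0$ otherwise. Extend $\Psi$ linearly. A function of the slots of $U$ is a combination of characters supported within $U$, so property i follows. □

### 4.2 Features and tests

Each slot contains $N$ *cells*, so the set of cells is $\Lambda\times[N]$. A *feature* of row $i$ is a set of $L$ cells, one in each slot of $\Lambda_i$. There are
$$m=pN^L$$
features. A *table* $Y$ places a letter in every cell, and thereby gives a word to every feature. A feature is called proper if its word is.

A *test* is a tuple $\theta=(P_0,\dots,P_t;G)$ such that:

- each $P_\ell$ is a nonempty subset of some feature and has at most $t$ cells;
- no feature contains both $P_\ell$ and $P_{\ell'}$ for $\ell\ne\ell'$;
- $G\subseteq\{0,\dots,t\}$.

The set of tests does not depend on $Y$. Its cardinality $\Delta$ satisfies
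$$\Delta\le2^{t+1}(pLN)^{t(t+1)}=O(N^{t(t+1)}).\tag{2}$$
Note that the exponent does not depend on $L$.

A test is *active* for $Y$ if, whenever $\ell,\ell'\in G$ and $P_\ell,P_{\ell'}$ lie in different rows, some letter on $P_\ell$ disagrees with some letter on $P_{\ell'}$. Feature $k$ has *colour* $\ell$ in $\theta$ if the following three conditions hold:

- $\theta$ is active;
- $P_\ell\subseteq k$;
- $\ell\in G$ or $k$ is not proper.

A feature has at most one colour in each test.

**Lemma 4.** *For every table and every set $S$ of $p$ features, there is a test in which all $t+1$ colours occur in $S$.*

*Proof.* Count the features that are not proper as members of class 1. Since $p>tr$, there are distinct $k_0,\dots,k_t\in S$ of the same class. For each pair of them, mark one cell in each, as follows.

- If they have the same row, mark their cells in a slot where they differ.
- If they have different rows and both are proper, mark cells whose letters disagree, using Lemma 2.
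- In the remaining case, mark any cells.

Let $P_\ell$ be the set of cells marked for $k_\ell$, and let $G=\{\ell:k_\ell\text{ is proper}\}$. This is an active test in which $k_\ell$ has colour $\ell$. □

A *selection* $\xi$ is a set of cells, one in each slot of $\Lambda$. It determines a set $S_\xi$ of $p$ features, one in each row. The letters of $Y$ on $\xi$ form an assignment $Y[\xi]$. For a function $g$ of the table, define
$$g^\xi(\zeta)=\mathbb E\big[g(Y)\mid Y[\xi]=\zeta\big],$$
where $Y$ is uniformly random.

Let $\ell(\theta,\xi)$ be the least $\ell\in G$ with $P_\ell\subseteq\xi$, or $0$ if there is none. This index does not depend on $Y$. In contrast with Lemma 4, it is the only colour to which $\Psi$ gives any weight.

**Lemma 5.** *Let $k\in S_\xi$, and let $I(Y)$ indicate that $k$ has colour $\ell$ in $\theta$. Then $0\le\Psi(I^\xi)\le1$, and $\Psi(I^\xi)=0$ unless $\ell=\ell(\theta,\xi)$.*

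*Proof.* The function $I$ depends only on the letters on $k\cup P_0\cup\dots\cup P_t$. Hence $I^\xi$ depends only on the set $U$ formed by the row of $k$ and the slots of $\xi\cap(P_0\cup\dots\cup P_t)$. We have $|U|\le L+t(t+1)<(r+1)L$.

By Lemma 3, $\Psi(I^\xi)$ is the probability that $I=1$ when the cells of $\xi$ in $U$ are filled according to $\mu_U$ and all other cells uniformly. In such a table, $k$ is proper. Thus $I=1$ implies that $\theta$ is active, $\ell\in G$ and $P_\ell\subseteq k$.

Suppose that another $\ell'\in G$ had $P_{\ell'}\subseteq\xi$. Since $k$ cannot contain both sets, $P_{\ell'}$ would lie in a different row. Activity would then give a disagreement within $U$, contrary to Lemma 3. Therefore $I=1$ implies $\ell=\ell(\theta,\xi)$. □

### 4.3 The data

Let $R\ge2$ be an integer and let $\Gamma=\{0,1/R,\dots,(R-1)/R\}^{t+1}$. There is one individual $(\theta,\omega)$ for every test $\theta$ and every $\omega=(\omega_0,\dots,\omega_t)\in\Gamma$. Its value for feature $k$ is $\omega_\ell$ if $k$ has colour $\ell$ in $\theta$, and zero if $k$ has no colour. One further individual has value 1 for every feature.

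Each table $Y$ thus defines a normalized data instance $c_Y$ on the same
$$n=\Delta R^{t+1}+1$$
individuals. The next proposition shows that all these instances are expensive, although $\Psi$ gives a small value to certain solutions.

**Proposition 1.** *Every instance $c_Y$ has $v^*\ge R^t/2$. Moreover, for each selection $\xi$ there is a spanning tree $T_\xi$, independent of $Y$, such that $F_\xi(Y)=c_Y(S_\xi,T_\xi)$ satisfies*
$$\Psi\big((F_\xi)^\xi\big)\le p(\Delta+1).\tag{3}$$

*Proof.* By Lemma 4, the projection of the individuals onto any $p$ features contains at least $R^{t+1}$ distinct points. Any spanning tree therefore has at least $R^{t+1}-1$ edges of positive length. Each such length is at least $1/R$, which proves the first claim.

For each test $\theta$, take a path through its individuals that starts at $(\theta,0)$ and is nondecreasing in coordinate $\ell(\theta,\xi)$. Join the starting points by a path, and attach the further individual to one of them. This defines $T_\xi$. The joining edges have total cost $p$.

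Let $d_{\theta,\ell}$ be the length of the path of $\theta$ in coordinate $\ell$. Let $I_{\theta,k,\ell}(Y)$ indicate that $k$ has colour $\ell$ in $\theta$. Then
$$F_\xi=p+\sum_\theta\sum_{k\in S_\xi}\sum_{\ell=0}^t d_{\theta,\ell}\,I_{\theta,k,\ell}.$$
The coefficients do not depend on $Y$, and $d_{\theta,\ell(\theta,\xi)}\le1$. Lemma 5 and $\Psi(1)=1$ give (3). □

## 5 Lower bounds on the size of a relaxation

### 5.1 Matrices of small nonnegative rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it. We show that a matrix of small nonnegative rank has a row on which $\Psi$ is almost nonnegative.

Choosing this row by a union bound over the factors follows Chan et al. [2016] and Lee et al. [2015]. In Pelleriti and Pokutta [2026b], such a choice is combined with hypercontractivity. Conditioning until the Fourier coefficients decay, and absorbing the terms of low degree, follows Göös et al. [2016] and Kothari et al. [2022]. We combine the two ideas by counting all the possible sequences of conditionings.

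We use Bonami's inequality (O'Donnell [2014], Theorem 9.21): a function $f$ of degree at most $h$ on the uniform Boolean cube satisfies $\|f\|_q\le(q-1)^{h/2}\|f\|_2$ for $q\ge2$. Let $g$ take values in $[0,1]$ and have mean $\mu$, and let $f$ be its part of degree at most $h$. Hölder's inequality gives $\|f\|_2^2=\mathbb E[fg]\le\|f\|_q\,\mu^{1-1/q}$. Hence
$$\sum_{\deg\chi\le h}\hat g(\chi)^2\le(q-1)^h\mu^{2-2/q}.\tag{4}$$

**Proposition 2.** *Fix $\Lambda$, $\Sigma=\mathbb F_2^w$, integers $D,d\ge1$ and $0<\delta<1/3$. Fix a linear functional $\Psi$ that is nonnegative on every nonnegative function of at most $D+d$ slots. There is a constant $C$ such that the following holds for all large $N$.*

*If a matrix $A(\xi,Y)$, indexed by selections and tables, has entries in $[0,\Phi]$ and nonnegative rank at most $N^{(1-3\delta)D}$, then some selection $\xi$ satisfies*
$$\Psi\big(A(\xi,\cdot)^\xi\big)\ge-C\,\Phi N^{-\delta d}.$$

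*Proof.* Write $A(\xi,Y)=\sum_{j=1}^sa_j(\xi)g_j(Y)$ with nonnegative factors and $s\le N^{(1-3\delta)D}$. Discard zero terms and scale so that $\max g_j=1$. Then $a_j(\xi)\le\Phi$. Put $B=D+d$.

*Counting conditionings.* A *partial table* $\pi$ gives letters to some cells lying in distinct slots. For a fixed $j$, let $g_j|_\pi$ be the resulting function of the remaining cells, and let $\mu_\pi$ be its mean. Call $\pi$ *large* if $\mu_\pi\ge N^{-B}$.

Let $\pi$ be large, and let $H$ be a nonempty set of cells in distinct slots not used by $\pi$. Call $H$ *heavy* for $\pi$ if some character with support exactly $H$ has a coefficient in $g_j|_\pi$ of absolute value greater than $N^{-\delta|H|}\mu_\pi$.

Such characters involve at most $w|\Lambda|$ bits. Apply (4) with $h=w|\Lambda|$ and $q=\log_2N$, so that $\mu_\pi^{-2/q}\le4^B$. It follows that at most $(\log N)^{O(1)}N^{2\delta i}$ sets of $i$ cells are heavy for $\pi$.

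A *chain* for $j$ starts from the empty partial table and repeatedly extends a large partial table by giving letters to one of its heavy sets. A chain has at most $|\Lambda|$ steps, and each step has boundedly many choices of size and letters. The number of chains ending with exactly $i$ cells is therefore at most $(\log N)^{O(1)}N^{2\delta i}$.

A uniform selection contains $i$ given cells in distinct slots with probability $N^{-i}$. The probability that it contains all the cells of some chain with at least $D$ cells, for some $j$, is at most
$$s\,(\log N)^{O(1)}N^{-(1-2\delta)D}\le(\log N)^{O(1)}N^{-\delta D}<1.$$
Fix a selection $\xi$ for which this does not happen.

*Decomposing one factor.* For each $j$, build a decision tree starting from the empty partial table. If the current $\pi$ is large and has a heavy set contained in $\xi$, branch on all the letters of one such set. Otherwise stop. By the choice of $\xi$, every leaf has fewer than $D$ cells.

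Identify the cells of $\xi$ with their slots. The leaves then partition $\Sigma^\Lambda$. Let $J_\pi$ be the indicator of the part of leaf $\pi$.

If $\pi$ is not large, then $0\le g_j^\xi\le|\Sigma|^{|\Lambda|}N^{-B}$ on its part, because the average there is $\mu_\pi$. If $\pi$ is large, averaging over the cells outside $\xi$ removes all characters not supported within $\xi$. On its part we obtain
$$g_j^\xi=\mu_\pi\Big(1+\sum_{\chi\ne1}\beta_\chi\chi\Big),\qquad|\beta_\chi|\le N^{-\delta|\operatorname{supp}\chi|},$$
where $\chi$ ranges over the characters of the slots not used by $\pi$.

There are boundedly many such characters, and $\mu_\pi\le|\Sigma|^{|\Lambda|}\,\mathbb Eg_j$. Those supported on more than $d$ slots thus contribute $O(N^{-\delta d}\,\mathbb Eg_j)$ at every point. With $\sum'$ denoting the sum over the others, write
$$1+\sum\nolimits'\beta_\chi\chi=\Big(1-\sum\nolimits'|\beta_\chi|\Big)+\sum\nolimits'\big(|\beta_\chi|+\beta_\chi\chi\big).$$
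For large $N$, every term on the right is nonnegative. After multiplication by $J_\pi$, each depends on at most $D+d$ slots, so $\Psi$ is nonnegative on it.

Since $\Psi$ is a fixed functional on a space of fixed dimension, $|\Psi(f)|=O(\max|f|)$. Consequently,
$$\Psi(g_j^\xi)\ge-O\big(N^{-\delta d}\,\mathbb Eg_j+N^{-B}\big).$$

*Adding the factors.* Multiply by $a_j(\xi)$ and sum over $j$. The result follows from $\sum_ja_j(\xi)\,\mathbb Eg_j=\mathbb E_YA(\xi,Y)\le\Phi$ and $\sum_ja_j(\xi)N^{-B}\le s\Phi N^{-B}\le\Phi N^{-d}$. □

### 5.2 Proof of Theorem 1.ii

Put $\eta=t(t+1)$. Since $\alpha<t/(t+1)$, there is a positive integer $\lambda$ with $\lambda(t-\alpha(t+1))\ge2\eta$. Define
$$\nu=\eta+\lambda(t+1)+1,\qquad\delta=\frac{\varepsilon}{6(r+1)},\qquad d=\Big\lceil\frac{\nu+1}{\delta}\Big\rceil .$$
None of these numbers depends on $L$. Put $D=(r+1)L-1-d$, and fix $L$ so large that
$$L>\eta,\qquad \varepsilon L\ge\nu,\qquad(1-3\delta)D>(r+1-\varepsilon)L.\tag{5}$$
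This is possible because $(1-3\delta)(r+1)=r+1-\varepsilon/2$. As $D+d<(r+1)L$, the functional of Lemma 3 satisfies the hypothesis of Proposition 2.

Take the instances of Section 4 with $R=N^\lambda$, and let $N$ be large. By (2) and (5), $pn\le N^\nu\le m^\varepsilon$. Put $\gamma=R^t/(2n^\alpha)$. Then
$$\gamma=\Omega\big(N^{\lambda t-\alpha\eta-\alpha\lambda(t+1)}\big)=\Omega\big(N^{(2-\alpha)\eta}\big).$$
Since $\alpha<1$ and $\Delta=O(N^\eta)$, we have $\gamma\ge p(\Delta+1)+1$ for large $N$.

Suppose that a relaxation has gap at most $n^\alpha$ and size $s\le m^{r+1-\varepsilon}$. By Proposition 1, $f_{c_Y}-\gamma$ is nonnegative on $Q$ for every table $Y$. By Farkas' lemma, it equals on $Q$ a nonnegative constant plus a nonnegative combination of the $s$ slacks, with coefficients depending only on $Y$.

Evaluate this identity at the points $w_{S_\xi,T_\xi}$, which do not depend on $Y$. It shows that the matrix
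$$A(\xi,Y)=c_Y(S_\xi,T_\xi)-\gamma$$
has nonnegative rank at most $s+1$. By (5), $s+1\le N^{(1-3\delta)D}$ for large $N$. The entries of $A$ lie in $[0,N^\nu]$.

Proposition 2 now gives a selection with $\Psi(A(\xi,\cdot)^\xi)\ge-C/N$. By (3), however, every selection has
$$\Psi\big(A(\xi,\cdot)^\xi\big)\le p(\Delta+1)-\gamma\le-1.$$
This is a contradiction for large $N$. Since $r+1=\lceil p/t\rceil$, the theorem follows. □

## 6 Consequences for other models and costs

### 6.1 The compact model and its valid inequalities

Model $\mathrm M_1$ of Labbé et al. [2023] has edge variables $x_e$, feature variables $y^k$, and variables $z_e^k$ for their products. Let $\mathrm M_1^+$ be its linear relaxation together with equalities (10)–(11) and all the inequalities (20)–(24) of that paper, numbered as in the preprint of July 2022. These inequalities depend on the data, but Theorem 1 still applies to them.

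**Proposition 3.** *Fix $p\ge2$. On metric instances, both $LB_1$ and $\mathrm M_1^+$ have gap at most $6n^{1-1/p}$. For every $0\le\alpha<1-1/p$, both have gap greater than $n^\alpha$ on some normalized data instances with $n$ arbitrarily large. This remains true if $m^\kappa n^{O(1)}$ data-independent valid inequalities, possibly in new variables, are added to $\mathrm M_1^+$, for any fixed $\kappa<2$.*

*Proof.* Inequality (20) makes the value of $\mathrm M_1^+$ at least $LB_1$. The upper bound then follows from Theorem 1.i and Remark 1.

For the lower bound, replace (20)–(24) by the constraints $(z_e^k)_{e\in E}\in y^k\mathcal P$ for $k\in K$. This gives a relaxation of size $O(mn^3)$ whose constraints do not depend on the data. For all real vectors $b$, it implies
$$\sum_eb_ez_e^k\ge y^k\min_T\sum_{e\in T}b_e,\qquad\sum_kb_kz_e^k\ge x_e\min_{|S|=p}\sum_{k\in S}b_k.$$
The second inequality uses $0\le z_e^k\le x_e$ and $\sum_kz_e^k=px_e$.

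In the notation of that paper, sum the first inequality over $k$ with $b=c^k$, $c^k-c^{\bar k}$ or $c^k-c^{k_\ell}$. Together with (10), this yields (20), (22) and (24). Sum the second over $e$ with $b=c_e$ or $c_e-c_{\bar e}$. Together with (11), this yields (21) and (23).

The new relaxation is thus at least as strong as $\mathrm M_1^+$. Apply Theorem 1.ii to it, including any added inequalities, with $t=p-1$ and $\varepsilon$ small. Here $\lceil p/t\rceil=2$. □

**Remark 2.** Let $\varepsilon>0$ and let $f$ be any function. No family of relaxations for all $n,m,p$ has size $f(p)(nm)^{O(1)}$ and gap $f(p)n^{1-\varepsilon}$ on normalized data, if the exponent in the size is independent of $p$. To see this, fix $t>1/\varepsilon$ in Theorem 1.ii and take $p$ large.

### 6.2 Arbitrary costs

The original definition of FSMST does not require the triangle inequality. Without it, the staircase disappears, and the exact model of Remark 1 has the best exponent for every polynomial gap.

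**Proposition 4.** *Fix $p\ge2$, $\alpha\ge0$ and $0<\varepsilon<1$. There are pairs $(n,m)$, with $n$ arbitrarily large and $n\le m^\varepsilon$, for which every relaxation with gap at most $n^\alpha$ on all instances with costs in $\{0,1\}$ has size greater than $m^{p-\varepsilon}$.*

*Proof.* Use the tests of Section 4.2 with $t=1$. For each test $\theta$, create three vertices $o_\theta,v_\theta^0,v_\theta^1$, so that $n=3\Delta=O(N^2)$. The costs are as follows.

- The edges $v_\theta^0v_\theta^1$, and those of a fixed path through the $o_\theta$, cost zero for every feature.
- Edge $o_\theta v_\theta^\ell$ costs one for the features of colour $1-\ell$ in $\theta$, and zero for the others.
- All remaining edges cost one for every feature.

By Lemma 4, for any $p$ features there is a test such that every edge leaving $\{v_\theta^0,v_\theta^1\}$ has positive cost. Hence $v^*\ge1$.

Let $T_\xi$ consist of the edges of the first kind and the edges $o_\theta v_\theta^{\ell(\theta,\xi)}$. By Lemma 5, the left side of (3) is now zero.

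Repeat Section 5.2 with $\gamma=n^{-\alpha}$, $\nu=3$ and $d=\lceil(3\alpha+4)/\delta\rceil$. A relaxation of size at most $m^{p-\varepsilon}$ would give $-n^{-\alpha}\ge-CN^{-3\alpha-1}$. This is false for large $N$, because $n\le N^3$. □

## 7 Conclusions

For a fixed number of selected features and metric costs, we have determined the exponent of $m$ that a linear relaxation of FSMST needs for each gap exponent below $1-1/p$. Splitting the features into groups with separate trees attains it in every case. The bound $LB_1$ and complete enumeration are the two ends of this family.

The results concern the worst case, with $m$ much larger than $n$, so they are compatible with the small gaps reported by Labbé et al. [2023] on random data. They cover data-dependent cuts only when these are implied by a small data-independent relaxation. Some restriction of this kind is unavoidable, since the single cut stating that the objective is at least $v^*$ closes the gap. The corresponding trade-offs for semidefinite relaxations and for branch-and-bound trees are not settled here.
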